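# A Short Proof That a State Bound and a Characterization Set Suffice to Infer a Strongly Connected FSM Without Reset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groz, Simao, Petrenko and Oriat showed that a complete, deterministic, strongly connected finite state machine (FSM) can be inferred without reset and without an equivalence oracle, given a bound $n$ on its number of states and a characterization set $W$. We give a short proof of this result, under the same assumptions and with a simpler procedure. Counting the possible responses to an input sequence shows that one explicit sequence, built from $n$ and $W$ alone, is homing. Inference then amounts to filling in one table. With $f$ input symbols and $p$ characterizing sequences of length at most $n$, the experiment has length $O(fp\,n^{p+1})$. The bound originally stated is $O(p(f+p)2^p n^{p+2})$.

**Keywords:** Finite State Machines, model inference, homing sequences, testing.

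## 1 Introduction

When a system cannot be restarted, its model has to be learnt from one uninterrupted run. A state is recognized by its responses to several test sequences, but applying the first of them moves the machine elsewhere. The difficulty is to ensure that responses collected at different times belong to the same state.

Groz, Simao, Petrenko and Oriat [3] solved this problem for complete, deterministic, strongly connected Mealy machines, given a bound $n$ on the number of states and a characterization set $W$. Their main result (Theorem 3 and Section 6.3 of [3]) is that the machine can be identified up to isomorphism. The experiment has length $O(p(f+p)2^p n^{p+2})$, where $f$ is the number of input symbols, $p=|W|$, and the sequences of $W$ are shorter than $n$. Their proof rests on a recursive *localizer*, derived from the locating sequences of Hennie [4] and of Rezaki and Ural [7]. It detects cycles in the outputs in order to compute responses that were never observed. The main procedure then labels the trace and maintains several relations through five update rules.

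Rivest and Schapire [8] had earlier used a homing sequence in place of a reset, relying for general automata on a teacher who supplies counterexamples. The later *hW*-inference method [2], restated and extended in [9], has a simple core loop that works when it is given both a homing sequence and a characterization set. Otherwise it refines them from inconsistencies and counterexamples. The SAT-based method of [6] follows another route and repeatedly computes machines consistent with the trace.

Our starting point is that the unobserved responses need not be computed. It is enough that they are *determined* by the observed ones, since they can then be looked at on a later visit. This weaker property has a proof of a few lines (Lemma 1), and it turns $n$ and $W$ into an explicit homing sequence. We thereby prove the result of [3] under its original assumptions, with a smaller bound (Theorem 3). The procedure we analyse replaces that of [3]; we do not re-verify the original pseudocode.

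The ingredients have known sources. The nested shape of the sequence comes from [3, 4, 7]. The counting is a form of Moore's partition refinement argument [5]. The inference loop is a pared-down core of *hW*-inference, and we claim no novelty for it. Our contribution is to join the two parts by Lemma 1, which makes the localizer and its analysis unnecessary. The proofs use no external result.

Section 2 fixes notation. Sections 3 and 4 give the procedure and the homing sequence, and Section 5 runs them on an example. Section 6 contains the proofs. Section 7 compares the argument with the original one, and Section 8 concludes.

## 2 Definitions

### 2.1 Basic definitions

An FSM is a tuple $B=(S,I,O,\delta,\lambda)$ of finite nonempty sets of states, inputs and outputs, with total functions $\delta:S\times I\to S$ and $\lambda:S\times I\to O$. We extend both functions to input sequences, so that
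$$\lambda(s,uv)=\lambda(s,u)\,\lambda(\delta(s,u),v).$$
We call $\lambda(s,u)$ the *response* of $s$ to $u$. Two states *agree on* $u$ if they have the same response to it. The FSM is *strongly connected* if every state is reachable from every state. An *isomorphism* is a bijection of states that preserves transitions and outputs. As in the model built in [3], no initial state is marked.

Let $W=(w_1,\dots,w_p)$, $p\ge1$, be a list of input sequences. The *signature* of a state $s$ is
$$\sigma(s)=(\lambda(s,w_1),\dots,\lambda(s,w_p)).$$
The list $W$ is a *characterization set* if $\sigma$ is injective, in which case $B$ is minimal. A sequence $h$ is *homing* if any two states $s,t$ that agree on $h$ satisfy $\delta(s,h)=\delta(t,h)$.

From now on, the black box $B$ is a strongly connected FSM with at most $n$ states and $f=|I|$ inputs. The list $W$ is a characterization set for $B$, and its sequences have length at most $\ell$. The learner knows $I$, $n$ and $W$, and $B$ starts in an arbitrary state.

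### 2.2 Definitions for the inference method

Given a homing sequence $h$, we define two kinds of *links*, each with a *target* state:

- a response $\lambda(s,h)$, with target $\delta(s,h)$;
- a pair $(\sigma(s),x)$ with $x\in I$, with target $\delta(s,x)$.

Targets are well defined because $h$ is homing and $\sigma$ is injective. There are at most $n+nf$ links.

The procedure keeps a list $T(e)$ for each link $e$ that it meets, initially empty, in which it collects the signature of the target. The link is *learnt* once $T(e)$ has $p$ entries. For a pair $e$ it also records an output $\mathit{out}(e)$. The graph $G$ has one edge from $q$ to $T(q,x)$, labelled $x/\mathit{out}(q,x)$, for each learnt pair $(q,x)$.

## 3 Inference procedure

The procedure repeats the following *round* until it returns.

1. Apply $h$, and let $e$ be the response.
2. If $e$ is learnt, put $q:=T(e)$ and look for an unlearnt pair $(q',x)$ such that $q'$ is reachable from $q$ in $G$ (possibly $q'=q$).
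   - If there is none, **return** the part of $G$ reachable from $q$, with $q$ as the current state.
   - Otherwise, apply the inputs of a shortest path from $q$ to $q'$, and then apply $x$. Put $e:=(q',x)$ and record the last output as $\mathit{out}(e)$.
3. The link $e$ is now an unlearnt one, with $j<p$ entries. Apply $w_{j+1}$ and append the response to $T(e)$.

## 4 Homing sequence

Let $\varepsilon$ be the empty sequence, and define
$$g_0=\varepsilon,\qquad g_k=(g_{k-1}w_k)^{n-1}g_{k-1}\quad(1\le k<p),\qquad h=g_{p-1}w_p. \tag{1}$$
For $p=1,2,3$, the sequence $h$ is respectively
$$w_1,\qquad w_1^{n-1}w_2,\qquad (w_1^{n-1}w_2)^{n-1}w_1^{n-1}w_3.$$
It is applied as a fixed sequence, and its response serves only as a key to the table $T$.

## 5 Example of FSM inference

We take the machine used in [3]. Each entry gives the output and the next state.

| State | $a$ | $b$ | Signature for $W=(a,b)$ |
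|---|---|---|---|
| 1 | 1, 2 | 1, 3 | 11 |
| 2 | 0, 2 | 0, 1 | 00 |
| 3 | 0, 2 | 1, 3 | 01 |

With $n=3$ we have $h=aab$. Start in state 1, and let step 2 choose a nearest unlearnt pair, preferring $a$ to $b$. The table is filled as follows.

| Link $e$ | Rounds | $T(e)$ | $\mathit{out}(e)$ |
|---|---|---|---|
| response 100 | 1, 6 | 11 | |
| response 000 | 2, 3 | 11 | |
| $(11,a)$ | 4, 5 | 00 | 1 |
| $(11,b)$ | 7, 8 | 01 | 1 |
| $(00,a)$ | 9, 10 | 00 | 0 |
| $(00,b)$ | 11, 12 | 11 | 0 |
| $(01,a)$ | 13, 14 | 00 | 0 |
| $(01,b)$ | 15, 16 | 01 | 1 |

Round 17 finds no unlearnt pair and returns the last six rows, which are the transitions of the machine.

## 6 Proofs and complexity

### 6.1 Proof of the homing property

**Theorem 1.** The sequence $h$ defined by (1) is homing for every FSM that has at most $n$ states and has $W$ as a characterization set.

Say that $u$ *predicts* $w$ if any two states that agree on $u$ also agree on $uw$. Then:

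$(*)$ If $u$ predicts $w$, so does every sequence $vu$.

Indeed, if $s$ and $t$ agree on $vu$, then $\delta(s,v)$ and $\delta(t,v)$ agree on $u$, and hence on $uw$. So $s$ and $t$ agree on $vuw$.

**Lemma 1.** In any FSM with at most $n$ states, and for all input sequences $u$ and $w$, the sequence $(uw)^{n-1}u$ predicts $w$.

*Proof.* Let $c(v)$ be the number of distinct responses to $v$, over all states. Truncation maps the responses to $vv'$ onto the responses to $v$. Hence $c(v)\le c(vv')$, with equality exactly when $v$ predicts $v'$. With $u_i=(uw)^iu$, we have
$$1\le c(u_0)\le c(u_0w)\le c(u_1)\le c(u_1w)\le\dots\le c(u_{n-1})\le c(u_{n-1}w)\le n.$$
The $n$ inequalities $c(u_i)\le c(u_iw)$ cannot all be strict, so some $u_i$ predicts $w$. Since $u_{n-1}$ ends with $u_i$, it predicts $w$ by $(*)$. QED.

*Proof of Theorem 1.* Write $g=g_{p-1}$. For $1\le k<p$, the sequence $g_k$ predicts $w_k$ by Lemma 1. Since $g$ ends with $g_k$, it predicts $w_k$ by $(*)$. Thus two states $s,t$ that agree on $h=gw_p$ agree on $gw_k$ for every $k\le p$. The states $\delta(s,g)$ and $\delta(t,g)$ then have the same signature, so they are equal. Hence $\delta(s,h)=\delta(t,h)$. QED.

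### 6.2 Proof of the method

**Theorem 2.** Under the assumptions of Section 2.1, and with any homing sequence $h$ for $B$, the procedure stops within $n(f+1)p+1$ rounds. It returns an FSM isomorphic to $B$, together with the current state.

*Proof.*

1. *The table is correct.* We show by induction on the rounds that each nonempty $T(e)$ is an initial part of the signature of the target of $e$, and that each recorded $\mathit{out}(\sigma(s),x)$ equals $\lambda(s,x)$. While this holds, every edge of $G$ leads from some $\sigma(s)$ to $\sigma(\delta(s,x))$ and has label $x/\lambda(s,x)$.

   After step 1, $B$ is in the target of the response $e$. If $e$ is learnt, $q$ is therefore the signature of the current state. The path then brings $B$ to the state with signature $q'$, and $x$ produces the correct output and brings $B$ to the target of $(q',x)$. In both cases step 3 is executed in the target of the link $e$, so the new entry is correct.

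2. *The procedure stops.* Every round that does not return adds an entry to $T$. There are at most $n(f+1)$ links, each with at most $p$ entries.

3. *The result is $B$.* On return, consider the states whose signatures are reachable from $q$ in $G$. This set contains the current state. It is closed under $\delta$, because all its pairs are learnt. By strong connectivity it is all of $S$. By item 1, the injection $\sigma$ is an isomorphism from $B$ onto the returned machine, and it maps the current state to $q$. QED.

### 6.3 Complexity

By (1), $|g_k|+\ell\le n(|g_{k-1}|+\ell)$, and so $|h|\le|g_{p-1}|+\ell\le\ell n^{p-1}$. A round applies $h$, a path of at most $n-1$ edges, at most one further input, and at most one sequence of $W$. It therefore uses at most $|h|+n+\ell$ inputs. With Theorems 1 and 2, this proves the main result.

**Theorem 3.** Let $B$ be a complete, deterministic, strongly connected FSM with at most $n$ states and $f$ inputs. Let $W$ be a characterization set for $B$ consisting of $p\ge1$ sequences of length at most $\ell$. Given only the input alphabet, $n$ and $W$, and from any starting state, the procedure of Section 3 with the sequence (1) returns an FSM isomorphic to $B$. It uses no reset and no equivalence query, and it applies at most
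$$\bigl(n(f+1)p+1\bigr)\bigl(\ell n^{p-1}+n+\ell\bigr)$$
inputs. For $\ell\le n$ this is at most $9fp\,n^{p+1}$, which is within the bound $O(p(f+p)2^pn^{p+2})$ of [3].

The procedure is deterministic once a rule for breaking ties is fixed. Its only computation in a round consists of table accesses and one breadth-first search in $G$.

## 7 Discussion

The proof in [3] needs an induction for the form of the localizer, a second induction with a case analysis of output cycles, and a seven-step analysis of the main loop. Here Lemma 1 replaces the cycle analysis. One table, whose entries are never revised, replaces the trace labelling and its update rules.

Lemma 1 also explains the exponent $2n-1$ in the localizer, whose input sequence is exactly (1) with $2n$ in place of $n$. Apply the argument of Section 6.1 to the disjoint union of two machines with at most $n$ states each. It shows that the response to this longer sequence determines the signature just before $w_p$, *whichever machine produced it*. The localizer decodes that signature. We need it to be determined only within the one machine under test, so $n-1$ repetitions suffice, and the factor $2^p$ disappears.

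The gain should not be overstated. The authors of [3] describe their bound as coarse, and one factor $n$ of the difference is slack in their estimate of the localizer's length. Their procedure also extracts more from each part of the trace: it uses 38 inputs on the example of Section 5, where ours uses 87. What we improve is the proof and the worst-case bound. As in [3], correctness is guaranteed only if $n$ and $W$ are valid for the black box.

Finally, Theorem 2 accepts any homing sequence. If an exhaustive search before the experiment is allowed, the exponent of $n$ need not depend on $p$. The following supplement is not needed for Theorem 3. It uses the probabilistic argument familiar from universal traversal sequences [1] and checking sequences [10].

**Proposition 1.** For $n\ge2$, some concatenation of $m=\lceil(2np+3)\,p\ln n\rceil$ sequences of $W$ is homing for every FSM that has at most $n$ states and has $W$ as a characterization set.

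*Proof.* Choose the $m$ sequences independently and uniformly from $W$, and fix such an FSM and two starting states. While the two current states differ, the next sequence distinguishes them with probability at least $1/p$. So the two runs give the same response and end in different states with probability at most $(1-1/p)^m<n^{-(2np+3)}$.

This event depends only on the number of states, the two starting states, the $p$ maps $\delta(\cdot,w_i)$, and the $p$ partitions of the states by $\lambda(\cdot,w_i)$. There are at most $n\cdot n^2\cdot n^{np}\cdot n^{np}=n^{2np+3}$ such cases. By the union bound, some choice of sequences avoids the event in all of them. QED.

Such a sequence can be found from $n$ and $W$ by exhaustive search. For $n\ge 2$ and $\ell\le n$, Theorem 2 then gives an experiment of length $O(fp^3n^3\log n)$. The search takes exponential time, whereas (1) is explicit.

## 8 Conclusion

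For a strongly connected FSM with a known state bound and characterization set, inference without reset follows from two counts. An input sequence has at most $n$ responses, which makes the sequence (1) homing. The table has at most $n(f+1)p$ entries, which makes the procedure stop. We leave open whether a homing sequence of polynomial length, valid for all these machines, can be constructed deterministically in time polynomial in $n$, $p$ and $\ell$.
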